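\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\newcommand{\ndet}{n^{\rm det}}
\newcommand{\nran}{n^{\rm ran}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\title{The limits of derandomization\\ for high-dimensional low rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the uniform recovery of $d$-variate tensors of rank $k$ from function values. In rank one, deterministic algorithms are known to be tractable whenever randomized ones are. We show that this fails when the rank grows. For factors with a small Lipschitz constant, polynomially many random nodes suffice, but every deterministic algorithm needs $\exp(d^{1/3-o(1)})$ nodes if $k=d$. On the H\"older scale, this gap occurs only at smoothness one. Below it, all algorithms need exponentially many nodes. Above it, we give a deterministic algorithm whose cost is linear in $k$ and polynomial in $d$ and $\eps^{-1}$. We also show that sampling on a grid of polynomial mesh is intractable, however smooth the factors are.
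\end{abstract}

\noindent{\bf Keywords:} Low rank tensors, uniform approximation, tractability, derandomization, worst case error.

\noindent{\bf Classification:} 65Y20, 41A63, 65C05.

\section{Introduction}

A function of $d$ variables is known to be a sum of $k$ products of smooth univariate functions. How many of its values are needed to recover it with uniform error $\eps\in(0,1)$, and does it help to choose the nodes at random? For a set $B$ of functions from $[0,1]$ to $[-1,1]$, we consider the class
\[
F^{d,k}(B)=\Big\{\sum_{j=1}^k c_j\bigotimes_{i=1}^d u_{j,i}\ \Big|\ u_{j,i}\in B,\ \sum_{j=1}^k|c_j|\le1\Big\}.
\]
If one only assumes $|c_j|\le 1$, our upper bounds apply with $\eps/k$ in place of $\eps$.

The published work on this problem that we know of concerns $k=1$ and
\[
B_{r,M}=\{u\colon[0,1]\to[-1,1]\mid \norm{u^{(r)}}\le M\},\qquad r\in\IN,\ M>0,
\]
where $u^{(r)}$ is the weak derivative. Bachmayr, Dahmen, DeVore and Grasedyck \cite{BDDG} introduced the problem and found the optimal order in $\eps$. Novak and Rudolf \cite{NR} proved the curse of dimensionality for $M\ge2^rr!$ and broke it for smaller $M$ with a randomized algorithm. Krieg and Rudolf \cite{KR} then showed that randomness is not needed. Deterministic algorithms are quasi-polynomially tractable for $M<2^rr!$ and polynomially tractable for $M\le r!$, and randomization moves neither threshold.

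We ask whether randomness can still be avoided when the rank is a parameter of the problem. There is good reason to expect so. For algebraic families with few parameters, a random zero test can be replaced by a small fixed test set \cite{HS}. Moreover, for uniform approximation from function values on convex symmetric classes, randomization improves the order of convergence by at most one \cite{KNU}. Kunsch's Monte Carlo method \cite{Ku}, which breaks the curse for uniform approximation, uses general linear functionals. Nevertheless, the answer is negative.

To state the results, let $\ndet(\eps,F)$ be the least $N$ for which some deterministic, possibly adaptive algorithm $A$ uses at most $N$ function values and satisfies $\norm{f-A(f)}\le\eps$ for all $f\in F$. The number $\nran(\eps,F)$ is defined in the same way for randomized algorithms and the error $\IE\norm{f-A(f)}$. Function values are exact, and only their number is counted. We write $[v]_\alpha$ for the H\"older constant of order $\alpha\in(0,1]$. For $s=r+\alpha$ with $r\in\IN_0$, let
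\[
H_{s,M}=\{u\colon[0,1]\to[-1,1]\mid \norm{u^{(\ell)}}\le M\text{ for }1\le\ell\le r,\ [u^{(r)}]_\alpha\le M\}.
\]
Note that $H_{1,M}=B_{1,M}$. Throughout, we put $\kappa=\min\{d,k\}$.

\begin{thm}\label{thm:main}
Let $s>0$, $0<M\le1/2$ and $F=F^{d,k}(H_{s,M})$. There are $c,C>0$, depending only on $s$ and $M$, such that the following holds.
\begin{enumerate}
\item[(a)] If $s<1$, then $\nran(1/4,F)\ge e^{c\kappa}$ for $\kappa\ge C$.
\item[(b)] If $s=1$, then
\[
\ndet(1/4,F)\ge\exp\big(c\,(\kappa/\ln^2\kappa)^{1/3}\big)\qquad\text{for }\kappa\ge C,
\]
whereas $\nran(\eps,F)\le C\,k\,d^5\eps^{-3}\ln^2(2dk/\eps)$ for all $d,k,\eps$.
\item[(c)] If $s>1$, then $\ndet(\eps,F)\le C\,k\,d^2(d/\eps)^{1+\max\{1,1/(s-1)\}}\ln(2d/\eps)$ for all $d,k,\eps$.
\end{enumerate}
The two lower bounds hold for every $M>0$.
\end{thm}

The main point is the deterministic lower bound in (b). For $k=d$ and fixed $\eps\le1/4$, it gives $\exp(d^{1/3-o(1)})$ nodes, against $O(d^6\ln^2d)$ for a randomized algorithm. By (a) and (c), smoothness one is the only place on the scale where randomization decides tractability.

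The upper bounds are special cases of a result for the classes $B_{r,M}$. It shows that any H\"older continuity of the highest derivative, with any constant, removes the need for randomness. Let
\[
B_{r,M}^{\alpha,L}=\{u\in B_{r,M}\mid [u^{(r)}]_\alpha\le L\},\qquad M_1=1/2,\qquad M_r=r!\ \text{ for }r\ge2.
\]

\begin{thm}\label{thm:sharp}
Let $r\in\IN$. If $M\le M_r$, then for all $\alpha\in(0,1]$, $L>0$ and all $d,k,\eps$,
\begin{align}
\ndet\big(\eps,F^{d,k}(B_{r,M}^{\alpha,L})\big)&\le C_{r,\alpha,L}\,k\,d^2(d/\eps)^{1+1/\alpha}\ln(2d/\eps),\label{eq:det}\\
\nran\big(\eps,F^{d,k}(B_{r,M})\big)&\le C_r\,k\,d^5\eps^{-3}\ln^2(2dk/\eps).\label{eq:ran}
\end{align}
If $M>r!$, there are $L,c>0$ such that $\nran(1/4,F^{d,k}(B_{r,M}^{1,L}))\ge e^{c\kappa}$ for large $\kappa$.
\end{thm}

Thus the threshold $r!$ is sharp for $r\ge2$. Our algorithms sample in tiny clusters, and this cannot be avoided. Call a set $\Delta$-separated if distinct elements have distance at least $\Delta$.

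\begin{thm}\label{thm:grid}
For all $s,M>0$ there are $c,C>0$ with the following property. Let $\kappa\ge C$, $\Delta\in(0,1]$ and $\Lambda=\ln(\kappa/\Delta)$, and let $S_1,\dots,S_d\subset[0,1]$ be $\Delta$-separated. Every deterministic or randomized algorithm with nodes in $S_1\times\dots\times S_d$ and error at most $1/4$ on $F^{d,k}(H_{s,M})$ uses at least
\[
c\,\Lambda^{-1}\exp\big(c\,\kappa\,(\Lambda\ln\Lambda)^{-2}\big)
\]
function values.
\end{thm}

For $k=d$, every method on a grid of polynomial mesh therefore costs $\exp(d^{1-o(1)})$. A method of polynomial cost on a dyadic grid needs $d^{1/2-o(1)}$ binary digits per coordinate.

As in \cite{KR}, a finite set $P$ is called an $\eps$-detector for a class if every member of norm greater than $\eps$ has a non-zero in $P$. In rank one, a single non-zero reduces the problem to $d$ univariate ones. We have no such reduction for higher rank and use detectors for differences instead.

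\begin{alg}\label{alg}
Given a class $G$, a finite set $P\subset[0,1]^d$ and an input $f$:
\begin{enumerate}
\item Evaluate $f$ on $P$.
\item Return some $g\in G$ that agrees with $f$ on $P$. If there is none, return zero.
\end{enumerate}
\end{alg}

We do not claim that the second step can be carried out efficiently. Our detectors rest on an inequality that bounds the norm of a tensor by the measure of its support. It is proved by induction over slices, like the Schwartz--Zippel lemma \cite{Sch,Zi}, and combined with a counting argument in the tradition of \cite{HS}.

The lower bound in Theorem~\ref{thm:main}(b) exploits the binary digits of the nodes. After random reflections, the number of coordinates of a node whose $j$th digit is one lies in a narrow window. At all such points, a tiny perturbation of $\exp(-\vartheta\sum_ix_i)$ is a fixed weight times a polynomial of low degree in $\vartheta$. Extrapolation in $\vartheta$ then gives a low rank tensor that vanishes at these points. Two ingredients come from circuit complexity: interpolation on the window in which a count concentrates, see \cite{AW}, and Ben-Or's interpolation in an auxiliary parameter, see \cite{SW}. Random signs are used to fool algorithms for ridge functions in \cite{DM}.

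We write $[n]=\{1,\dots,n\}$ and $|c|=\sum_j|c_j|$. The space $\mathcal P_r$ of polynomials of degree at most $r$ carries the uniform norm on $[0,1]$. All uniform norms refer to the unit interval or cube.

\section{Algorithms}

Since the classes grow with $M$, we assume $M=M_r$ in this section. We first record why detectors suffice.

\begin{lem}\label{lem:detector}
Let $G\subset F^{d,k}(B_{r,M})$ and let $P$ be an $\eps$-detector for $G-G$. The error of Algorithm~\ref{alg} is at most $\eps$ for $f\in G$ and at most $2$ for $f\in F^{d,k}(B_{r,M})$.
\end{lem}

\begin{proof}
For $f\in G$, the difference of input and output lies in $G-G$ and vanishes on $P$. In any case, input and output are bounded by one.
\end{proof}

Let $\mu$ be the Lebesgue measure on $[0,1]$ if $r=1$, and the probability measure with density $6t(1-t)$ if $r\ge2$. We divide $[0,1]$ into the cells $I_a=[(a-1)/n,a/n]$, $a\in[n]$. The threshold $M_r$ comes from the following univariate inequality.

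\begin{lem}\label{lem:path}
Let $x\in[0,1]$ and $\beta(t)=1-\frac{M}{r!}|t-x|^r$. Let $w$ be a step function with value $w_a\in[0,1]$ on the $a$th cell, and put $\bar w=\int w\dd\mu$. There are $a_0\in[n]$ and $z\in I_{a_0}$ with the following property. If $v$ is absolutely continuous with $|v(x)|\le1$ and $|v'|\le|\beta'|$, then $V=\beta v$ satisfies
\[
|V(z)|+\int_I|V'|\le1\qquad\text{and}\qquad w_{a_0}|V(z)|+\int_Iw\,|V'|\le\bar w,
\]
where $I$ is the interval between $x$ and $z$.
\end{lem}

\begin{proof}
One of $[0,x]$ and $[x,1]$ has positive length and is such that the $\mu$-mean of $w$ on it is at most $\bar w$. As $\mu$ is symmetric, we may assume that it is $[x,1]$. Let $h(t)=\mu'(t)/\mu([t,1])$, where $\mu'$ is the density. We claim that
\begin{equation}\label{eq:hazard}
2|\beta'|/\beta\le h\qquad\text{on }(x,1).
\end{equation}
For $r=1$, the left side is $1/(1-(t-x)/2)\le1/(1-t)=h(t)$. For $r\ge2$, it is at most
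\[
\frac{2rt^{r-1}}{1-t^r}=\frac2{1-t}\Big(\frac1r\sum_{\ell<r}t^{-\ell}\Big)^{-1}\le\frac{4t}{(1-t)(1+t)}\le\frac{6t}{(1-t)(1+2t)}=h(t).
\]

Take $w$ right-continuous and let $W(t)$ be its $\mu$-mean on $[t,1]$. Then $W'=h(W-w)$ almost everywhere. Let $z$ be the smallest $t\in[x,1)$ with $w(t)\le W(t)$. It exists by right-continuity and because $w=W$ on the last cell. Choose $a_0$ with $z\in I_{a_0}$ and $w_{a_0}=w(z)$.

The left sides of both asserted inequalities are convex and even in $v$. Also, $v$ is a convex combination of $v-v(x)+1$ and $v-v(x)-1$. So we may assume $v(x)=1$. Then $v\ge\beta>0$ on $[x,z]$. From $-V'=|\beta'|v-\beta v'$ and \eqref{eq:hazard} we get
\[
0\le-V'\le2|\beta'|v\le hV .
\]
Hence the first left side equals $V(x)=1$. Since $W<w$ on $[x,z)$, we also have
\[
\frac{\rm d}{{\rm d}t}\Big(VW+\int_x^tw\,|V'|\Big)=(V'+hV)(W-w)\le0.
\]
Thus $V(z)W(z)+\int_Iw|V'|\le W(x)\le\bar w$, and $w_{a_0}\le W(z)$ completes the proof.
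\end{proof}

We now construct a detector for tensors that are regular with respect to a system of small intervals. Afterwards we choose these intervals, first deterministically and then at random.

\subsection{Detectors for regular tensors}

A \emph{design} consists of a number $\sigma\in(0,1/n]$ and intervals $I_a'=[t_a,t_a+\sigma]\subset I_a$ for $a\in[n]$. For $u\in B_{r,M}$, let $\gamma_a$ be the mean of $u^{(r)}$ on $I_a'$, and let $\gamma$ be the step function with value $\gamma_a$ on $I_a$. We call $u$ \emph{$(\delta,\rho)$-regular} if
\begin{align}
\Big|\int_0^t(u^{(r)}-\gamma)\Big|&\le\delta&&\text{for }t\in[0,1],\tag{R1}\\
\Big|\int_{t_a}^t(u^{(r)}-\gamma_a)\Big|&\le\rho\sigma&&\text{for }a\in[n],\ t\in I_a'.\tag{R2}
\end{align}
Let $\pi_au\in\mathcal P_r$ have $r$th derivative $\gamma_a$ and the same derivatives of order less than $r$ at $t_a$ as $u$. Taylor's formula gives $\norm{\pi_au}\le1+2M/r!\le3$. Moreover, (R2) implies
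\begin{equation}\label{eq:local}
|u-\pi_au|\le\rho\sigma^r\qquad\text{on }I_a'.
\end{equation}
Condition (R1) lets us express Lemma~\ref{lem:path} through these local polynomials. Put $\tau=2\delta+M/n$.

\begin{lem}\label{lem:functionals}
There is $K_r\ge1$, depending only on $r$, such that the following holds. For every design and all $x$ and $w$ as in Lemma~\ref{lem:path}, there are linear functionals $\lambda_a$ on $\mathcal P_r$ with $\sum_a\Vert\lambda_a\Vert\le K_r$ such that every $u\in B_{r,M}$ with {\rm(R1)} satisfies
\[
\Big|u(x)-\sum_a\lambda_a(\pi_au)\Big|\le\tau,\quad\ 
\sum_a|\lambda_a(\pi_au)|\le1+\tau,\quad\ 
\sum_aw_a|\lambda_a(\pi_au)|\le\bar w+\tau .
\]
\end{lem}

\begin{proof}
Let $T_tu=\sum_{\ell<r}u^{(\ell)}(t)(x-t)^\ell/\ell!$ and $\phi(t)=(x-t)^{r-1}/(r-1)!$. With $\beta$, $a_0$ and $z$ from Lemma~\ref{lem:path}, define
\[
\lambda_a(p)=\mathbf 1_{\{a=a_0\}}\,\beta(z)\,T_{t_a}p-\int_x^z\mathbf 1_{I_a}(t)\big(\beta'(t)\,T_{t_a}p+\beta(t)\phi(t)\,p^{(r)}\big)\dd t.
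\]
The bound on the norms holds because $\mathcal P_r$ is finite-dimensional, $|\beta\phi|\le1$ and $\beta(z)+\int_I|\beta'|=1$.

We have $T_tu=u(x)+\int_x^tu^{(r)}\phi$. We compare this with $v(t)=u(x)+\int_x^t\gamma\phi$, which satisfies $|v'|\le M|\phi|=|\beta'|$. Between $x$ and $t$, the function $\phi$ has constant sign, and $|\phi|\le1$ is nondecreasing in the distance from $x$. So (R1) and the second mean value theorem give $|T_tu-v(t)|\le2\delta$. Since $T_{t_a}\pi_au=T_{t_a}u$, it follows that
\[
|T_{t_a}\pi_au-v(t)|\le\tau\qquad\text{for }t\in I_a.
\]
Let $V=\beta v$ and $y_a=\mathbf 1_{\{a=a_0\}}V(z)-\int_x^z\mathbf 1_{I_a}V'$. As $V'=\beta'v+\beta\phi\gamma$, we obtain
\[
\sum_a|\lambda_a(\pi_au)-y_a|\le\tau\Big(\beta(z)+\int_I|\beta'|\Big)=\tau.
\]
Finally, $\sum_ay_a=V(x)=u(x)$, and Lemma~\ref{lem:path} gives $\sum_a|y_a|\le1$ and $\sum_aw_a|y_a|\le\bar w$.
\end{proof}

Now fix a design in each coordinate $i\in[d]$, with length $\sigma_i$ and left endpoints $t_{i,a}$. For a representation $f=\sum_jc_j\bigotimes_iu_{j,i}$ with factors in $B_{r,M}$ and for $\ba\in[n]^d$, put
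\[
f_\ba=\sum_jc_j\bigotimes_i\pi_{a_i}u_{j,i}\qquad\text{and}\qquad I_\ba=\prod_iI_{a_i},
\]
where $\pi_{a_i}$ refers to the $i$th design. If most local polynomials $f_\ba$ are tiny, then $f$ is small everywhere.

\begin{lem}\label{lem:macro}
Assume that all factors satisfy {\rm(R1)} and that $\norm{f_\ba}\le\eta$ for all $\ba$ in a set $Z\subset[n]^d$. Then
\[
\norm f\le|c|\Big(\sum_{\ba\notin Z}\mu^d(I_\ba)+E_d\Big)+K_r^d\,\eta,\qquad E_d=2(1+\tau)^d-2.
\]
\end{lem}

\begin{proof}
We use induction on $d$. For $d=0$, the function is a number, which is bounded by $|c|$ if $Z$ is empty and by $\eta$ otherwise. For $d\ge1$, fix a point $(x,x')\in[0,1]\times[0,1]^{d-1}$. Let $w_a$ be the sum of $\mu^{d-1}(I_{\ba'})$ over all $\ba'$ with $(a,\ba')\notin Z$, so that $\bar w=\sum_{\ba\notin Z}\mu^d(I_\ba)$. With the functionals from Lemma~\ref{lem:functionals}, put
\[
g^a=\sum_jc_j\,\lambda_a(\pi_au_{j,1})\bigotimes_{i\ge2}u_{j,i}.
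\]
Then $|f(x,x')-\sum_ag^a(x')|\le|c|\tau$. The local polynomial $g^a_{\ba'}$ arises from $f_{(a,\ba')}$ by applying $\lambda_a$ in the first variable. Its norm is thus at most $\Vert\lambda_a\Vert\eta$ if $(a,\ba')\in Z$. By the induction hypothesis,
\[
|g^a(x')|\le\sum_j|c_j|\,|\lambda_a(\pi_au_{j,1})|\,(w_a+E_{d-1})+K_r^{d-1}\Vert\lambda_a\Vert\eta.
\]
Summing over $a$ gives $|f(x,x')|\le|c|(\bar w+2\tau+(1+\tau)E_{d-1})+K_r^d\eta$. It remains to note that $E_d=2\tau+(1+\tau)E_{d-1}$.
\end{proof}

Next we deduce from function values that $f_\ba$ is tiny. Let $m=2rd$ and $K_0=(r+1)m^r$, and consider the clusters
\[
\Omega_{i,a}=\{t_{i,a}+\ell\sigma_i/m\mid 0\le\ell<m\},\qquad\Omega_\ba=\prod_i\Omega_{i,a_i}.
\]

\begin{lem}\label{lem:micro}
Let $|c|\le2$ and assume that the factors $u_{j,i}$ satisfy {\rm(R2)} with $\rho=\rho_i$. If $f$ vanishes on more than half of $\Omega_\ba$, then
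\[
\norm{f_\ba}\le2\cdot3^d\sum_{i=1}^dK_0^i\,\rho_i\,(\sigma_1\cdots\sigma_{i-1})^{-r}.
\]
\end{lem}

\begin{proof}
Let $\eta_{d+1}=0$ and $\eta_i=K_0(\sigma_i^{-r}\eta_{i+1}+2\cdot3^d\rho_i)$, so that $\eta_1$ is the asserted bound. We prove the following claim by downward induction on $i$. Let $|c'|\le2$, and let $g=\sum_jc_j'\bigotimes_{l\ge i}u_{j,l}$ vanish on a proportion greater than $(d-i+1)r/m$ of $\prod_{l\ge i}\Omega_{l,a_l}$. Then its local polynomial $\tilde g=\sum_jc_j'\bigotimes_{l\ge i}\pi_{a_l}u_{j,l}$ has norm at most $\eta_i$. The case $i=1$ is the lemma.

For $i=d+1$, the claim is trivial. For $i\le d$, at least $r+1$ points $y\in\Omega_{i,a_i}$ have the property that $g(y,\cdot)$ vanishes on a proportion greater than $(d-i)r/m$. Otherwise the total proportion would be at most $r/m+(d-i)r/m$. For each such $y$, the induction hypothesis applies with the coefficients $c_j'u_{j,i}(y)$. Together with \eqref{eq:local}, it gives
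\[
\norm{\tilde g(y,\cdot)}\le\eta_{i+1}+2\cdot3^d\rho_i\sigma_i^r.
\]
The Lagrange polynomials of $r+1$ such points are bounded by $(m/\sigma_i)^r$ on $[0,1]$. Since $\tilde g$ has degree at most $r$ in its first variable, $\norm{\tilde g}\le\eta_i$.
\end{proof}

We now fix the tolerances
\begin{equation}\label{eq:tol}
\delta=\frac{\eps}{100d},\qquad\rho_i=\frac{\eps\,(\sigma_1\cdots\sigma_{i-1})^r}{4d\,(3K_rK_0)^d}.
\end{equation}
It is important that $\rho_i$ depends only on the designs of the earlier coordinates. Let $G$ be the set of all functions in $F^{d,k}(B_{r,M})$ with a representation in which every $u_{j,i}$ is $(\delta,\rho_i)$-regular for the $i$th design.

\begin{prop}\label{prop:detector}
If $n\ge M/\delta$, there is an $\eps$-detector $P$ for $G-G$ with
\[
|P|\le1+64\,r\,k\,d^3n\,\eps^{-1}\ln(4rdn).
\]
\end{prop}

\begin{proof}
Let $\Gamma$ be the union of the sets $\Omega_\ba$. This is a product grid with $nm$ points per coordinate. Let $\nu$ be the probability measure on $\Gamma$ that spreads the mass $\mu^d(I_\ba)$ evenly over $\Omega_\ba$. Each $f\in G-G$ has a representation with $2k$ terms, regular factors and $|c|\le2$. We claim that
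\begin{equation}\label{eq:SZ}
\norm f>\eps\quad\Longrightarrow\quad\nu(f\ne0)>\eps/16.
\end{equation}
Suppose $\nu(f\ne0)\le\eps/16$, and let $Z$ be the set of all $\ba$ such that $f$ vanishes on more than half of $\Omega_\ba$. Then $\sum_{\ba\notin Z}\mu^d(I_\ba)\le\eps/8$. By Lemma~\ref{lem:micro} and \eqref{eq:tol}, we may use Lemma~\ref{lem:macro} with $\eta=K_r^{-d}\eps/2$. Since $\tau\le3\delta$, we have $E_d\le2(e^{0.03\eps}-1)\le\eps/16$. Hence $\norm f\le2(\eps/8+\eps/16)+\eps/2<\eps$, which proves \eqref{eq:SZ}.

It remains to count supports. By \cite[Theorem~1.1]{RBG}, a sequence of $T$ polynomials of degree at most $d$ in $q$ variables has at most $\binom{Td+q}{q}\le(Td+1)^q$ zero patterns. The $T=(nm)^d$ values on $\Gamma$ of a tensor of rank at most $2k$ are such polynomials in the $q=2kdnm$ values of its factors. So at most $e^Y$ supports occur, where $Y=2kd^2nm\ln(2nm)$. Draw $N=\lfloor16Y/\eps\rfloor+1$ independent points from $\nu$. They miss some support of measure greater than $\eps/16$ with probability at most $e^{Y-N\eps/16}<1$. By \eqref{eq:SZ}, some realization is a detector.
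\end{proof}

\subsection{Detectors for H\"older continuous derivatives}

Let $n=\lceil\max\{M/\delta,(L/\delta)^{1/\alpha}\}\rceil$. For $i=1,\dots,d$ in turn, choose any design with $L\sigma_i^\alpha\le\rho_i$. If $u\in B_{r,M}^{\alpha,L}$, then $|u^{(r)}-\gamma_a|$ is at most $Ln^{-\alpha}\le\delta$ on $I_a$ and at most $L\sigma_i^\alpha\le\rho_i$ on $I_a'$. So $u$ is regular for every design, and $F^{d,k}(B_{r,M}^{\alpha,L})\subset G$. Lemma~\ref{lem:detector} and Proposition~\ref{prop:detector} give \eqref{eq:det}.

Theorem~\ref{thm:main}(c) follows, since $H_{s,M}\subset B_{1,M}^{\alpha,M}$ for $s>1$ and $\alpha=\min\{s-1,1\}$.

\subsection{Random detectors for bounded derivatives}

Without a modulus of continuity, no design makes all factors regular. However, a random design does so for any fixed input with high probability. Let $n$ be the smallest power of two with
\[
n\ge4M/\delta\qquad\text{and}\qquad2n\exp\Big(-\frac{n\delta^2}{8M^2}\Big)\le\frac{\eps}{2dk}.
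\]
Then $n\le C_r(d/\eps)^2\ln(2dk/\eps)$.

\begin{lem}\label{lem:random}
For every $\rho>0$ there is a random design, taking finitely many values, for which each fixed $u\in B_{r,M}$ is $(\delta,\rho)$-regular with probability at least $1-\eps/(dk)$.
\end{lem}

\begin{proof}
Choose $D,Q\in\IN$ with $2M2^{-D}\le\rho/2$ and $4nM^2/(Q\rho^2)\le\eps/(2dk)$. Draw $q$ uniformly from $[Q]$ and put $\sigma=2^{-qD}/n$. Given $q$, draw the intervals $I_a'$ independently and uniformly among the dyadic subintervals of $I_a$ of length $\sigma$.

Given $q$, the numbers $\gamma_a\in[-M,M]$ are independent with expectation $n\int_{I_a}u^{(r)}$. By Hoeffding's inequality, the integral in (R1) exceeds $\delta/2$ in modulus at one of the points $t=a/n$ with probability at most $2n\exp(-n\delta^2/(8M^2))$. Within a cell, it changes by at most $2M/n\le\delta/2$. So (R1) fails with probability at most $\eps/(2dk)$.

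Let $g_q$ be obtained by averaging $u^{(r)}$ over the dyadic intervals of length $2^{-qD}/n$. Then $g_q=\gamma_a$ on $I_a'$, and for $t\in I_a'$,
\[
\Big|\int_{t_a}^t(u^{(r)}-\gamma_a)\Big|\le\int_{I_a'}|g_{q+1}-g_q|+2M2^{-D}\sigma.
\]
The differences $g_{q+1}-g_q$ are orthogonal in $L_2$, and their squared norms sum to at most $M^2$. Therefore
\[
\IE\sum_a\frac1\sigma\int_{I_a'}|g_{q+1}-g_q|^2\le\frac{nM^2}Q.
\]
If (R2) fails, the sum exceeds $\rho^2/4$ by the Cauchy--Schwarz inequality. By Markov's inequality, this has probability at most $\eps/(2dk)$.
\end{proof}

Draw the designs for $i=1,\dots,d$ in turn, using Lemma~\ref{lem:random} with $\rho=\rho_i$. Then run Algorithm~\ref{alg} with the resulting class $G$ and the detector from Proposition~\ref{prop:detector}. The probability space is finite, so measurability is not an issue. An input from $F^{d,k}(B_{r,M})$ has $dk$ factors and thus lies in $G$ with probability at least $1-\eps$. By Lemma~\ref{lem:detector}, the expected error is at most $3\eps$. Replacing $\eps$ by $\eps/3$ gives \eqref{eq:ran}, and with it the upper bound in Theorem~\ref{thm:main}(b).

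\section{Lower bounds}

A \emph{$p$-fooling function} for a class $F$ on a set $X\subset[0,1]^d$ is a random element $f$ of $F$, taking finitely many values, such that $\norm f\ge2/3$ always and $\IP(f(x)\ne0)\le p$ for each $x\in X$. We use it through Bakhvalov's averaging argument, see \cite[Section~2.2.2]{No}.

\begin{lem}\label{lem:bakhvalov}
Let $F=-F$ have a $p$-fooling function on $X$. Every randomized algorithm with nodes in $X$ and error at most $1/4$ on $F$ uses at least $1/(2p)$ function values.
\end{lem}

\begin{proof}
Fix the random choices of an algorithm with at most $N$ nodes. With probability at least $1-Np$, the function $f$ vanishes at all nodes that are used when every observed value is zero. Then $f$ and $-f$ lead to the same output, and the mean of the two errors is at least $2/3$. Averaging over the random choices gives $\frac23(1-Np)\le\frac14$.
\end{proof}

Our fooling functions come from extrapolation in a parameter. For $K\in\IN$, let $\Theta=\{\ell/(2K)\mid0\le\ell<K\}\subset[0,1/2]$.

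\begin{lem}\label{lem:extra}
For $\vartheta\in\Theta\cup\{1\}$, let $U_\vartheta$ be a tensor product of $d$ functions from $B$, and let $R_\vartheta>0$. Assume that
\[
\norm{U_1}\ge7/8\qquad\text{and}\qquad R_1/R_\vartheta\le e^{-4K}\quad\text{for }\vartheta\in\Theta.
\]
Then there is $f\in F^{d,K+1}(B)$ with $\norm f\ge2/3$ that vanishes at every point $x$ for which $\vartheta\mapsto U_\vartheta(x)/R_\vartheta$ is the restriction of a polynomial of degree less than $K$.
\end{lem}

\begin{proof}
Lagrange's formula gives weights $\omega_\vartheta$ with $q(1)=\sum_{\vartheta\in\Theta}\omega_\vartheta\,q(\vartheta)$ for all polynomials $q$ of degree less than $K$. They satisfy
\[
\sum_{\vartheta\in\Theta}|\omega_\vartheta|\le\sum_{\ell<K}\frac{(2K)^{K-1}}{\ell!\,(K-1-\ell)!}=\frac{(4K)^{K-1}}{(K-1)!}\le\frac{(4e)^K}4\le\frac{e^{4K}}8.
\]
Hence the function
\[
f=\frac89\Big(U_1-\sum_{\vartheta\in\Theta}\omega_\vartheta\frac{R_1}{R_\vartheta}\,U_\vartheta\Big)
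\]
has coefficients of total modulus at most one and norm at least $\frac89(\frac78-\frac18)=\frac23$. It vanishes at the stated points.
\end{proof}

The central construction is the following. Factors that are not specified are equal to one.

\begin{prop}\label{prop:grid}
Let $r\in\IN$ and $0<M\le1$. There are $c,C>0$ such that, for $\kappa\ge C$ and with $\Delta$, $\Lambda$ and $S_i$ as in Theorem~\ref{thm:grid}, the class $F^{d,k}(H_{r,M})$ has a $p$-fooling function on $S_1\times\dots\times S_d$ with
\[
p=C\Lambda\exp\big(-c\,\kappa\,(\Lambda\ln\Lambda)^{-2}\big).
\]
\end{prop}

\begin{proof}
\emph{Parameters.} Put
\[
b=M/2,\qquad K=\min\{k-1,\lfloor Md/130\rfloor\},\qquad D=2\lceil64K/M\rceil.
\]
For large $\kappa$, the number $K$ lies between a constant multiple of $\kappa$ and $\kappa$. Moreover, $128K/M\le D\le130K/M\le d$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $(-1/2,1/2)$. Let $C_\chi\ge1$ bound its first $r$ derivatives. Let $J$ be the smallest integer such that
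\[
\eta:=2^{-J}\le\min\Big\{\frac1{32D},\ \frac{M\Delta^r}{4C_\chi}\Big\}.
\]
Then $J=O(\Lambda)$ and $\eta\le b/8$.

\emph{Polynomials for the digits.} For $j\in[J]$, let $X_j$ be the Taylor polynomial of $\vartheta\mapsto\exp(-b2^{-j}\vartheta)$ at zero of degree $q_j=\lfloor2J/j\rfloor$. The degrees sum to at most $Q=2J(1+\ln J)$. For $\vartheta\in[0,1]$, the remainder is at most $2^{-(j+1)(q_j+1)}\le\eta^2/8$, and the exponential is at least $e^{-1/4}$. So $X_j(\vartheta)>0$ and $|\ln X_j(\vartheta)+b2^{-j}\vartheta|\le\eta^2/2$. Since $J\eta\le1$ and $b\le1/2$, every number $t=\sum_{j\ge1}t_{(j)}2^{-j}$ with digits $t_{(j)}\in\{0,1\}$ satisfies
\begin{equation}\label{eq:digits}
\Big|\sum_{j=1}^Jt_{(j)}\ln X_j(\vartheta)+b\vartheta t\Big|\le\eta.
\end{equation}

\emph{The factors.} Fix a binary expansion of each $y\in[0,1]$, with all digits equal to one for $y=1$. Let $\xi_1,\dots,\xi_D$ be independent and uniform in $\{0,1\}$. The reflected point $|y-\xi_i|$ has the digits $|y_{(j)}-\xi_i|$. By \eqref{eq:digits}, the numbers
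\[
e_{\vartheta,i}(y)=\prod_{j=1}^JX_j(\vartheta)^{|y_{(j)}-\xi_i|}-e^{-b\vartheta|y-\xi_i|}
\]
have modulus at most $2\eta$. For $i\in[D]$, define
\[
u_{\vartheta,i}(t)=\frac1{1+2\eta}\Big(e^{-b\vartheta|t-\xi_i|}+\sum_{y\in S_i}e_{\vartheta,i}(y)\,\chi\Big(\frac{t-y}\Delta\Big)\Big).
\]
The bumps have disjoint supports, and $|t-\xi_i|$ is affine on $[0,1]$. So $|u_{\vartheta,i}|\le1$, and the first $r$ derivatives are bounded by $b+2\eta C_\chi\Delta^{-r}\le M$. That is, $u_{\vartheta,i}\in H_{r,M}$. Let $U_\vartheta=\bigotimes_iu_{\vartheta,i}$. From $u_{1,i}(\xi_i)\ge1-4\eta$ we get $\norm{U_1}\ge1-4\eta D\ge7/8$.

\emph{Values on the grid.} For $x\in S_1\times\dots\times S_d$, the construction gives the exact identity
\[
U_\vartheta(x)=(1+2\eta)^{-D}\prod_{j=1}^JX_j(\vartheta)^{N_j(x)},\qquad N_j(x)=\sum_{i=1}^D|(x_i)_{(j)}-\xi_i|.
\]
Let $w=\lceil K/(2Q)\rceil-1$, so that $0\le w\le D/4$ and $2wQ<K$. Put
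\[
R_\vartheta=\prod_{j=1}^JX_j(\vartheta)^{D/2-w}.
\]
If $|N_j(x)-D/2|\le w$ for all $j$, then $U_\vartheta(x)/R_\vartheta$ is a polynomial in $\vartheta$ of degree at most $2wQ<K$. For $\vartheta\le1/2$, relation \eqref{eq:digits} with $t=1$ gives
\[
R_1/R_\vartheta\le\big(e^{-b/2+2\eta}\big)^{D/2-w}\le e^{-bD/16}\le e^{-4K}.
\]
Let $f$ be the function from Lemma~\ref{lem:extra}. Each $N_j(x)$ is binomial with parameters $D$ and $1/2$. By Hoeffding's inequality,
\[
\IP(f(x)\ne0)\le2J\exp\Big(-\frac{2(w+1)^2}D\Big)\le2J\exp\Big(-\frac{MK}{260\,Q^2}\Big).
\]
Since $Q=O(\Lambda\ln\Lambda)$, this is the asserted bound.
\end{proof}

Theorem~\ref{thm:grid} follows from Proposition~\ref{prop:grid} and Lemma~\ref{lem:bakhvalov}, because $H_{s,M}$ contains $H_{\lceil s\rceil,\min\{M,1\}}$. We now prove the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\begin{proof}[The case $s=1$]
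We may assume $M\le1$. Let $T=(\kappa/\ln^2\kappa)^{1/3}$ and $N=\lfloor e^{c_0T}\rfloor$, with a small constant $c_0>0$ to be chosen. Consider a deterministic algorithm with at most $N$ nodes, and let $P$ be its set of nodes for the input zero.

The set $P$ need not lie on a separated grid, but a Lipschitz map moves it there. Fix $i\in[d]$ and divide $[0,1]$ into $2N$ intervals of equal length. We can select $N$ of them whose interiors contain no $i$th coordinate of a point of $P$. Let $\Phi_i$ be continuous with $\Phi_i(0)=0$, with slope two on the selected intervals and slope zero elsewhere. Then $\Phi=(\Phi_1,\dots,\Phi_d)$ maps the cube onto itself and maps $P$ into $\{0,1/N,\dots,1\}^d$.

Apply Proposition~\ref{prop:grid} to this grid, with $r=1$, with $M/2$ in place of $M$ and with $\Delta=1/N$. For large $\kappa$, we have $\Lambda\le2c_0T\le\kappa$. Therefore
\[
Np\le C\kappa\exp\Big(c_0T-\frac{c\,T}{4c_0^2}\Big)<1
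\]
if $c_0$ is small and $\kappa$ is large. So there is $g\in F^{d,k}(H_{1,M/2})$ with $\norm g\ge2/3$ that vanishes on $\Phi(P)$. The function $f=g\circ\Phi$ lies in $F^{d,k}(H_{1,M})$, has the same norm and vanishes on $P$. The algorithm has the same output for $f$ and $-f$, so its error is at least $2/3$.
\end{proof}

The two remaining cases use linear factors in $\vartheta$. Let $0<b\le1/2$, $D\ge16K/b$ and $R_\vartheta=(1-b\vartheta)^{D-K+1}$. For $\vartheta\le1/2$, we have
\[
R_1/R_\vartheta\le(1-b/2)^{D/2}\le e^{-4K},
\]
as Lemma~\ref{lem:extra} requires. Moreover, if fewer than $K$ of the numbers $y_1,\dots,y_D$ differ from one, then
\begin{equation}\label{eq:linear}
R_\vartheta^{-1}\prod_{i=1}^D(1-b\vartheta y_i)\quad\text{is a polynomial in $\vartheta$ of degree less than }K.
\end{equation}

\begin{proof}[The case $s<1$]
We may assume $M\le1/2$. Since $s<1$, there is a multiple $q$ of four such that $b=M(2q)^{-s}$ satisfies $bq\ge64$. Let $K=\min\{k-1,\lfloor4d/q\rfloor\}$ and $D=qK/4$. For $i\in[D]$, draw $z_i$ independently and uniformly from the midpoints of the $q$ intervals $((\ell-1)/q,\ell/q)$. Put $\psi_i(t)=\min\{1,2q|t-z_i|\}$.

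Then $[\psi_i]_s\le(2q)^s$, so the factors $1-b\vartheta\psi_i$ lie in $H_{s,M}$. Their tensor product $U_\vartheta$ has norm one. For any $x$, the events $\psi_i(x_i)\ne1$ are independent and have probability at most $1/q$. At least $K$ of them occur with probability at most $\binom DKq^{-K}\le(e/4)^K$. By \eqref{eq:linear}, Lemma~\ref{lem:extra} yields an $(e/4)^K$-fooling function on the whole cube. Now apply Lemma~\ref{lem:bakhvalov}.
\end{proof}

\begin{proof}[The case $M>r!$]
Since $M/r!>1$, there are $\zeta>0$ and a smooth function $\varphi\colon[0,1]\to[0,1]$ with $\varphi=0$ on $[0,\zeta]$, $\varphi(1)=1$ and $\norm{\varphi^{(r)}}\le M$. To see this, integrate $r$ times a smooth function with values in $[0,M]$ that vanishes near zero and is close to $M$ in $L_1$, and normalize. Let $\psi\colon[0,1]\to[0,1]$ be smooth with $\psi(0)=0$ and $\psi=1$ on $[\zeta,1]$. Choose $b\in(0,1/2]$ with $b\norm{\psi^{(r)}}\le M$. For a suitable $L$, the functions $\varphi$ and $1-b\vartheta\psi$ lie in $B_{r,M}^{1,L}$ for all $\vartheta\in[0,1]$.

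Let $K=\min\{k-1,\lfloor bd/34\rfloor\}$ and $D=\lceil16K/b\rceil$, so that $2D\le d$. Group the first $2D$ coordinates into pairs. In each pair, an independent fair coin decides which coordinate gets the factor $\varphi$ and which gets $1-b\vartheta\psi$. The resulting tensor $U_\vartheta$ has norm one. Let $f$ be the function from Lemma~\ref{lem:extra}.

Fix $x$ and count the pairs that have a coordinate in $[0,\zeta)$. If there are fewer than $K$, then $f(x)=0$ by \eqref{eq:linear}. Otherwise, with probability at least $1-2^{-K}$, one of these coordinates gets the factor $\varphi$. Then $U_\vartheta(x)=0$ for all $\vartheta$, and again $f(x)=0$. So $f$ is $2^{-K}$-fooling on the whole cube, and Lemma~\ref{lem:bakhvalov} completes the proof.
\end{proof}

\begin{rem}
The proof for $s=1$ also shows that a little randomness is not enough. An algorithm with $\ell$ random bits and $N$ nodes uses at most $2^\ell N$ different nodes for the input zero. Hence error $1/4$ on $F^{d,k}(B_{1,M})$ requires $\ell+\ln N\ge c\,(\kappa/\ln^2\kappa)^{1/3}$ for large $\kappa$.
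\end{rem}

\begin{rem}
Our upper bounds do not extend to tensor trains, not even of rank two. Consider the functions $e_1^\top A_1(x_1)\cdots A_d(x_d)e_1$, where the $2\times2$ matrices $A_i(t)$ have spectral norm at most one and their first $r$ derivatives have norm at most $M$. Let $\psi$ be smooth with $\psi(0)=0$ and $\psi=1$ on $[1/2,1]$, and let the $\xi_i$ be independent and uniform in $\{0,1\}$. Let $A_i(t)$ be the rotation by $\frac\pi{2m}\psi(|t-\xi_i|)$, multiplied on the right by $e_1e_1^\top$ if $m$ divides $i$. For large $m=m(r,M)$, these matrices are admissible. If $m$ divides $d$, the function is a product of $d/m$ independent cosines and equals one at $\xi$. Each cosine vanishes at a given point with probability at least $2^{-m}$. By Lemma~\ref{lem:bakhvalov}, this class suffers from the curse of dimensionality for all $r$ and $M$, even with randomization.
\end{rem}

\begin{rem}
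Three questions remain open here. We do not know whether the H\"older condition in \eqref{eq:det} can be dropped for $r\ge2$. By Theorem~\ref{thm:main}(b) it cannot be dropped for $r=1$, but the map $\Phi$ has no counterpart for $r\ge2$, since nearby nodes reveal first derivatives. Our upper bounds do not cover $r=1$ with $1/2<M\le1$. Finally, we do not claim that the exponent $1/3$ is optimal.
\end{rem}

\end{document}
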